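# How Deep Must a Transformer Be to Run Q-Learning in Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen Transformer can execute an interactive learner by recomputing its state from the transcript. The general construction of Wu, Wang, and Yao uses one block per turn, and they leave tabular Q-learning at this bound. We determine the asymptotically optimal depth for narrow networks, measuring error in the worst case over histories. Our learner has discount $\gamma$, three actions, real rewards in $[0,1]$, a softmax policy, and step sizes $n^{-\omega}$ with $1/2<\omega\le1$.

For sufficiency, $L\ge3$ blocks of constant residual width reach error $\gamma^{L-2}/(1-\gamma)$ at every horizon and table size. For necessity, we consider causal softmax Transformers whose heads return $d$ numbers per token in each block, allowing exact arithmetic and arbitrary continuous embeddings and feed-forward maps. Once the horizon and table size reach $(2Ld)^{O(L)}$, the error is at least $\gamma^L/\mathrm{poly}(L,d)$ and at least $\gamma^{2L}/14$.

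Accuracy $\epsilon$ at all horizons and table sizes therefore takes $(1+o(1))\log_{1/\gamma}(1/\epsilon)$ blocks when $3\le d\le\epsilon^{-o(1)}$. With a constant step size, in contrast, two blocks suffice for some $d$ independent of the horizon and table size.

## 1 Introduction

A Transformer with frozen weights can act as a learning algorithm: it reads a transcript of actions and feedback and returns the decision that the algorithm would make next. Wu, Wang, and Yao (2026) call this regime Agentic In-Context Learning. They prove that $O(H)$ blocks execute any regular recursive learner for $H$ turns, with small error on every history. Three blocks suffice when the learner's state is determined by a sum of per-turn statistics, as in Bayesian updating and UCB.

Tabular Q-learning is their example of a learner outside the second result. Each target reads a table produced by earlier targets, so their guarantee remains one block per turn. As they note, this compares two constructions and does not show that bootstrapping needs depth.

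Their model makes a lower bound delicate, because it limits neither precision nor feed-forward size. One real number can hold an entire discrete transcript, so arguments that count bits or parameters do not apply. We ask:

> *How many blocks does bootstrapping cost, and can a narrow Transformer converge faster than one Bellman backup per block?*

We measure narrowness by the *bandwidth* $d$, the total dimension of the head outputs in a block. We keep the prompt format and worst-case error criterion of Wu et al., and obtain three results.

- **Depth independent of the horizon (Section 4).** Bandwidth three and $\log_{1/\gamma}(1/\epsilon)+O_\gamma(1)$ blocks execute three-action Q-learning to accuracy $\epsilon$. The weights may depend on the horizon and table size, but the depth and residual width do not.
- **A matching lower bound (Sections 5.1 and 5.2).** For step sizes $n^{-\omega}$ with $1/2<\omega\le1$, real rewards, and sufficiently large horizons and tables, the leading term is optimal among continuous Transformers of bandwidth $\epsilon^{-o(1)}$. Asymptotically, no bandwidth independent of the horizon and table size saves more than half of it.
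- **The role of the assumptions (Section 5.3).** With a constant step size, two blocks and a horizon-independent bandwidth suffice. With a finite reward alphabet, one block suffices.

## 2 Related Work

**Reinforcement learning inside Transformers.** Lin et al. (2024) implement value iteration with a number of heads that grows with the table. Wang et al. (2025) realize one batch temporal-difference (TD) iteration per linear-attention layer. Mo et al. (2026) realize one windowed Q-learning update in two layers when the current parameters are in the prompt. Anand et al. (2026) run online tabular Q-learning in two layers by storing the table in latent tokens that are rewritten after every step. In our setting the prompt contains only the transcript, and the best previous depth bound we know is the $O(H)$ bound of Wu et al. (2026).

**Acceleration and parallel evaluation.** Goyal and Grand-Clément (2023) show that first-order planning methods satisfying a span condition cannot improve on the rate $\gamma^k$. Transformers need not satisfy such a condition. Indeed, Zhao et al. (2026) reach the $k$-th batch TD iterate in $O(\log k)$ layers using tokens as wide as the state space, and prove this order optimal for a restricted class of executors. Our construction combines the expansion of a Q-value as a weighted sum of targets (Jin et al., 2018) with fixed-point evaluation of a sequential computation (Song et al., 2021).

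**Lower bounds for Transformers.** The closest lower bound is that of Chen, Peng, and Wu (2024). They show that $L$-layer causal Transformers need $n^{2^{-4L}}$ bits per token for a composition task on $n$ tokens. From them we take the division of a prompt into shrinking segments that exchange partial attention sums; see also Sanford et al. (2023). Their argument counts finite-precision messages. Kozachinskiy (2024) and Dooley et al. (2026) treat infinite precision through VC dimension, which depends on the number of parameters. Our bound restricts neither quantity.

**Topological methods.** The Borsuk–Ulam theorem is a classical tool for continuous bottlenecks (DeVore et al., 1989) and has been applied to sum pooling (Wagstaff et al., 2022). We use its known extension to products of spheres (Fadell and Husseini, 1988; Ramos, 1996).

## 3 Q-Learning in Context: Learner and Architecture

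Consider an agent whose early rewards affect its present decision only through a chain of later table updates. We first specify these updates and then the networks that must reproduce them.

### 3.1 The Learner

Observations lie in $[S]=\{1,\dots,S\}$, and the actions are $\{-1,0,+1\}$. The initial record is $x_0=o_1$. Action $a_t$ at observation $o_t$ returns $x_t=(r_t,o_{t+1},f_t)$, with reward $r_t\in[0,1]$ and terminal flag $f_t\in\{0,1\}$. If $f_t=1$, then $o_{t+1}$ starts a new episode. Every sequence $h_t=(x_0,a_1,x_1,\dots,a_t,x_t)$ is a legal history.

Fix $\gamma\in(0,1)$ and step sizes $\alpha_n\in(0,1]$. Let $n_t$ count the visits to $(o_t,a_t)$ up to and including turn $t$. Starting from $Q_1=0$, Q-learning (Watkins and Dayan, 1992) changes one entry per turn:

$$
\begin{aligned}
y_t&=r_t+\gamma(1-f_t)\max_aQ_t(o_{t+1},a),\\
Q_{t+1}(o_t,a_t)&=(1-\alpha_{n_t})Q_t(o_t,a_t)+\alpha_{n_t}y_t .
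\end{aligned}
\tag{1}
$$

Its decision rule is $G(\cdot\mid h_{t-1})=\operatorname{softmax}Q_t(o_t,\cdot)$. The schedules $\alpha_n=n^{-\omega}$ with $1/2<\omega\le1$ are standard choices that ensure convergence (Even-Dar and Mansour, 2003).

If $(o,a)$ was visited at turns $t_1<\dots<t_n$ before turn $t$, then

$$
Q_t(o,a)=\sum_{i=1}^nw_{n,i}\,y_{t_i},\qquad w_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j).
\tag{2}
$$

The weights sum to at most one. For $n\ge1$ they sum to exactly one if $\alpha_1=1$.

### 3.2 The Transformer

As in Wu et al., the prompt starts with $[x_0,\mathtt{SUM},\mathtt{ACT}]$, and each turn appends the four tokens $[a_t,x_t,\mathtt{SUM},\mathtt{ACT}]$.

**Definition 3.1 (Continuous causal Transformer).** Token $i$ starts from a vector $z_i^0$ that depends on its position and, continuously, on its field. Block $\ell\in\{1,\dots,L\}$ computes

$$
z_i^\ell=F_\ell\!\left(z_i^{\ell-1},\left(\frac{\sum_{i'\le i}\exp\!\big(\psi_{\ell b}(z_i^{\ell-1},z_{i'}^{\ell-1})\big)\,v_{\ell b}(z_{i'}^{\ell-1})}{\sum_{i'\le i}\exp\!\big(\psi_{\ell b}(z_i^{\ell-1},z_{i'}^{\ell-1})\big)}\right)_{b}\right).
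\tag{3}
$$

Here $b$ indexes heads, the maps $F_\ell,\psi_{\ell b},v_{\ell b}$ are continuous, and $v_{\ell b}$ has dimension $d_{\ell b}\ge1$. The *bandwidth* is $\max_\ell\sum_bd_{\ell b}$. The policy $\pi$ is any function of the last token's final vector.

Residual width, key dimension, feed-forward size, and weight magnitude are unrestricted. In the usual multi-head architecture, the bandwidth equals the residual width.

We call a Transformer *standard* if it has bilinear scores, linear values, residual ReLU feed-forward networks, and a linear-softmax readout. Our constructions are standard, while our lower bound covers all of Definition 3.1.

The *error* of a Transformer is

$$
\max_{1\le t\le H}\ \sup_{h_{t-1}}\ \operatorname{TV}\big(\pi(\cdot\mid h_{t-1}),G(\cdot\mid h_{t-1})\big).
$$

Let $L^*(\epsilon,d)$ be the least $L\ge1$ such that, for every $H$ and $S$, some $L$-block Transformer of bandwidth at most $d$ has error at most $\epsilon$. The Transformer may depend on $H$ and $S$.

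## 4 Compiling Q-Learning at a Depth Independent of the Horizon

The chain of updates in (1) can have length $H$, but each use of one target inside another is discounted. We therefore keep an estimate of $y_t$ at record $x_t$ and refine all these estimates together. With suitable scores, one softmax head evaluates the whole sum (2). Appendix A contains the proof.

**Theorem 4.1 (One backup per block).** Suppose $\alpha_n<1$ for $n\ge2$. For every $H$, $S$, and $L\ge3$, some standard Transformer with $L$ blocks, bandwidth three, and residual width bounded by an absolute constant has error at most

$$
\frac{\gamma^{L-2}}{1-\gamma}.
$$

Table 1 compares this construction with the earlier one and with the results of the next section.

**Table 1.** Depth for error $\epsilon$ at all horizons and table sizes. Here $\kappa=\log_{1/\gamma}(1/\epsilon)$, and $\gamma$ and $\omega\in(1/2,1]$ are fixed.

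| Step sizes | Bandwidth | Depth | Result |
|---|---|---|---|
| Any | At least the table size | $\le H+1$ | Wu et al. (2026) |
| $\alpha_n<1$ for $n\ge2$ | $3$ | $\le\kappa+O(1)$ | Theorem 4.1 |
| $n^{-\omega}$ | $\epsilon^{-o(1)}$ | $\ge(1-o(1))\kappa$ | Corollary 5.2 |
| $n^{-\omega}$ | Any value independent of $H,S$ | $\ge\kappa/2-O(1)$ | Corollary 5.2 |
| Constant $\alpha$ | A function of $\alpha,\gamma,\epsilon$ | $\le2$ | Proposition 5.4 |

## 5 Depth Lower Bounds and Their Scope

A Transformer need not follow the refinement scheme of Section 4. It could compose updates, sample the transcript, or pack information into digits. We now bound what any such method can gain.

### 5.1 Can a narrow Transformer beat one backup per block?

**Theorem 5.1 (Indistinguishable histories with opposite decisions).** Let $\alpha_n=n^{-\omega}$ with $1/2<\omega\le1$. There is a constant $c=c(\omega)\ge1$ with the following property. Let $L,d\ge1$ and $H,S\ge(2Ld)^{cL}$, and put

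$$
g=\max\left\{\frac{\gamma^{L}}{(2Ld)^{c}},\ \frac{\gamma^{2L}}2\right\}.
$$

For every continuous causal Transformer with $L$ blocks and bandwidth at most $d$, there are histories $h^+$ and $h^-$ of fewer than $H$ turns such that:

1. they differ only in their rewards;
2. $\pi(\cdot\mid h^+)=\pi(\cdot\mid h^-)$;
3. at the final observation of $h^\pm$, the Q-value of action $\pm1$ exceeds both other Q-values by at least $g$.

In particular, the Transformer has error at least $g/7$.

Items 2 and 3 do not involve the learner's decision rule. For an $\eta$-greedy learner they give error at least $(1-\eta)/2$, even if only histories with margin at least $g$ are tested.

**Corollary 5.2 (Optimal depth).** Fix $\gamma$ and $\omega\in(1/2,1]$, and let $\alpha_n=n^{-\omega}$ and $d\ge3$.

(a) For every $\epsilon\in(0,1)$,

$$
\frac12\log_{1/\gamma}\frac1{14\epsilon}\ \le\ L^*(\epsilon,d)\ \le\ \log_{1/\gamma}\frac1{(1-\gamma)\epsilon}+3 .
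$$

(b) As $\epsilon\to0$, we have $L^*(\epsilon,d)\ge\log_{1/\gamma}(1/\epsilon)-O(\log d+\log\log(1/\epsilon))$. Hence, for $d=\epsilon^{-o(1)}$,

$$
L^*(\epsilon,d)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\gamma)} .
$$

(c) Let $S=H$ and $d\le(\log H)^{O(1)}$, and fix $\beta>0$. The least depth that achieves error $H^{-\beta}$ is $O(\log H)$ and $\Omega(\log H/\log\log H)$.

The hard transcript describes a tree, one level at a time from the leaves upward. Each node has a hidden label, and almost all labels are $\pm1$. The first segment reveals the leaf labels through its rewards. Each later segment reveals only products of a child's label with its parent's label.

Q-learning recovers the root label from these data. A maximum over two actions multiplies a child's sign by the revealed product, and the running average over visits suppresses the few exceptional children. To spend only one factor of $\gamma$ per level, we insert each product through one extra visit to an entry that has already been averaged.

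The Transformer is slower because the segments shrink geometrically, so attention carries comparatively few numbers into the later ones. A Borsuk–Ulam argument chooses labels for which the decisive sign advances by at most one segment per block. After $L$ blocks it has not reached the final token. Appendices B–D give the details.

### 5.2 Does the error affect return?

For returns in $[0,B]$, Proposition F.1 of Wu et al. turns error $\epsilon$ into a return gap of at most $BH\epsilon$. Theorem 4.1 thus gives a vanishing gap with $O(\log H)$ blocks.

In the other direction, consider a *logged task*. The environment replays a fixed log while an action mask forces the logged actions, and the agent then makes one free decision. The learner applies (1) to the log, maximizing over all three actions in its targets.

**Proposition 5.3 (Loss of return).** For each Transformer covered by Theorem 5.1, there is a logged task with returns in $\{0,1\}$ on which greedy Q-learning has expected return $1$ and the Transformer has expected return at most $1/2$.

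Appendix D proves the proposition.

### 5.3 Which assumptions make depth necessary?

Theorem 5.1 uses decaying step sizes and a continuum of rewards. Neither can simply be dropped.

**Proposition 5.4 (Two cases of constant depth).**

(a) If rewards lie in a fixed finite set, then for any step sizes, $H$, and $S$, one standard block of bandwidth one has error zero.

(b) Let $\alpha_n\equiv\alpha$, with rewards in $[0,1]$. For every $\epsilon>0$ there is $d=d(\alpha,\gamma,\epsilon)$ such that, for every $H$ and $S$, two standard blocks of bandwidth $d$ have error at most $\epsilon$.

These constructions, given in Appendix E, rely on unlimited precision and very large feed-forward networks. Theorem 5.1 grants the same resources, so the difference in depth comes from the learner and its inputs.

## 6 Conclusion and Limitations

For Q-learning with step sizes $n^{-\omega}$, $1/2<\omega\le1$, and any fixed bandwidth $d\ge3$, the best error achievable with $L$ blocks at all horizons and table sizes is $\gamma^{(1+o(1))L}$. The depth of the general compiler can therefore be reduced from the interaction horizon to the effective horizon of the discount, and the leading constant cannot be reduced further.

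The lower bound is a worst-case statement. Its histories depend on the network, use real rewards and non-greedy actions, and need not be typical of autonomous play. It requires a table much larger than the bandwidth. It does not cover hard attention, rounding, discontinuous encoders, or generated scratch tokens. Nor does it explain the length-extrapolation experiment of Wu et al., which uses five states and a constant step size. The upper bounds control neither precision nor feed-forward size. For bandwidths beyond $\epsilon^{-o(1)}$, the factor of two in Corollary 5.2(a) remains open.

## Appendix A: Proof of the Horizon-Independent Construction

**Refining all targets together.** Put $Q_t^{(0)}=0$. For $k\ge1$, let

$$
y_t^{(k)}=r_t+\gamma(1-f_t)\max_aQ_t^{(k-1)}(o_{t+1},a),
$$

and define $Q_t^{(k)}$ by (2) with $y^{(k)}$ in place of $y$. Induction on $t$ gives $0\le Q_t\le1/(1-\gamma)$. The maximum is nonexpansive and the weights in (2) sum to at most one, so induction on $k$ gives

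$$
\max_t\|Q_t-Q_t^{(k)}\|_\infty\le\frac{\gamma^k}{1-\gamma}.
\tag{4}
$$

We compute $Q^{(L-2)}$. We first describe ideal blocks, in which an attention scale $C$ tends to infinity and the feed-forward maps are exact. Heads write to scratch slots, which the following feed-forward map clears. Outputs at tokens that do not need them are discarded.

**Pairing block.** The embedding stores the token type, its fields as numbers, and a constant number of positional features, including $1,i,i^2$. It also marks $x_0$. The bilinear score $C(2i^*i'-i'^2)$ selects position $i'=i^*$ as $C\to\infty$.

With two such heads, record $x_t$ fetches $a_t$ and $o_t$ for $t\ge1$. The $\mathtt{ACT}$ token after $x_t$ fetches $o_{t+1}$ for $t\ge0$. The feed-forward map stores $\chi_t=3o_t+a_t$ and $\chi_t^2$ at $x_t$, and stores $o_{t+1}^2$ at both tokens. The integer $\chi_t$ identifies the pair $(o_t,a_t)$.

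**Counting block.** Record $x_t$ gives score $-C(\chi_t-\chi_s)^2$ to $x_s$ for $1\le s\le t$. It gives score $0$ to $x_0$ and score $-C$ to all other tokens. These scores are bilinear in the stored features. The value is the indicator of $x_0$, so the output tends to $1/(n_t+1)$; this counting device appears in Weiss et al. (2021).

The feed-forward map stores $n_t$, $\log\lambda_{n_t}$, and $y_t^{(1)}=r_t$, where

$$
\Lambda_n=\prod_{j=2}^n(1-\alpha_j)^{-1},\qquad\lambda_n=\alpha_n\Lambda_n\quad(n\ge1),\qquad\lambda_0=1-\alpha_1 .
$$

We have $\Lambda_1=1=\lambda_0+\lambda_1$ and $\Lambda_n-\Lambda_{n-1}=\lambda_n$ for $n\ge2$. Therefore

$$
w_{n,i}=\frac{\lambda_i}{\Lambda_n}=\frac{\lambda_i}{\lambda_0+\lambda_1+\dots+\lambda_n}.
\tag{5}
$$

**Backup blocks.** Suppose each $x_s$ with $s\ge1$ stores $y_s^{(k)}$. Use one scalar head for each action $a$. At $x_t$ and at the following $\mathtt{ACT}$ token, this head assigns:

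- score $\log\lambda_{n_s}-C(3o_{t+1}+a-\chi_s)^2$ and value $y_s^{(k)}$ to $x_s$, for $1\le s\le t$;
- score $\log(\lambda_0+\exp(-C/2))$ and value $0$ to $x_0$;
- score $-C$ and value $0$ to all other tokens.

If $(o_{t+1},a)$ has been visited, (5) shows that the output tends to $Q_{t+1}^{(k)}(o_{t+1},a)$. Otherwise $x_0$ dominates and the output tends to $0$, which is again $Q_{t+1}^{(k)}(o_{t+1},a)$. The $\mathtt{ACT}$ token stores the three outputs as its logits.

Record $x_t$ needs $Q_t^{(k)}(o_{t+1},a)$. This equals the head output unless $(o_{t+1},a)=(o_t,a_t)$. In that case it is $0$ if $n_t=1$, and otherwise it is

$$
\frac{Q_{t+1}^{(k)}(o_t,a_t)-\alpha_{n_t}y_t^{(k)}}{1-\alpha_{n_t}} .
$$

The feed-forward map can thus replace $y_t^{(k)}$ by $y_t^{(k+1)}$. After $L-2$ backup blocks, the logits for decision $t$ are $Q_t^{(L-2)}(o_t,\cdot)$. The construction uses a constant number of slots.

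**Finite weights.** Each ideal block acts on a compact set of inputs. Its scores depend only on discrete slots, so the limits in $C$ are uniform. Its feed-forward map is continuous in the real slots for each of finitely many values of the discrete slots. That map therefore extends continuously and is uniformly approximable by a ReLU network. Hence a standard block approximates each ideal block arbitrarily well on its ideal inputs.

Choose these approximations from the last block to the first. The blocks already chosen form a map that is uniformly continuous near its ideal inputs, so the preceding block can be made accurate enough for it. The final logits can thus be brought within $\gamma^{L-2}/(1-\gamma)$ of their ideal values.

Finally, $\operatorname{TV}(\operatorname{softmax}u,\operatorname{softmax}v)\le\frac12\|u-v\|_\infty$. Indeed, along the segment from $u$ to $v$, the derivative of an event's probability is the covariance of its indicator with $v-u$. Together with (4), this proves Theorem 4.1. $\square$

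## Appendix B: Indistinguishable Prompts for Causal Transformers

We begin with two facts about spheres. The first is a known form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988; Ramos, 1996). We include its short proof, which uses standard properties of Stiefel–Whitney classes (Milnor and Stasheff, 1974).

**Lemma B.1 (Products of spheres).** Let $\Phi_1,\dots,\Phi_M$ be continuous real functions on $\mathbb S^{q_0}\times\dots\times\mathbb S^{q_{L-1}}$. Suppose $\Phi_i$ is odd in each factor indexed by a nonempty set $I_i$, and even in the other factors. If, for every $k$, at most $q_k$ of the sets $I_i$ have minimum $k$, then the functions have a common zero.

**Proof.** The mod-2 cohomology ring of $\prod_k\mathbb{RP}^{q_k}$ is

$$
\mathbb F_2[\theta_0,\dots,\theta_{L-1}]/(\theta_0^{q_0+1},\dots,\theta_{L-1}^{q_{L-1}+1}).
$$

The function $\Phi_i$ is a section of the tensor product of the tautological line bundles indexed by $I_i$. This bundle has first Stiefel–Whitney class $\sum_{k\in I_i}\theta_k$.

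Without a common zero, the direct sum of these bundles has a nowhere-zero section, so its top class $\prod_i\sum_{k\in I_i}\theta_k$ vanishes. In the lexicographic order with $\theta_0>\theta_1>\cdots$, this polynomial has leading monomial $\prod_i\theta_{\min I_i}$, with coefficient one. By hypothesis, that monomial lies outside the monomial ideal above. The class is therefore nonzero, a contradiction. $\square$

**Lemma B.2 (Nearly binary odd maps).** For all $q,n\ge1$ there is a continuous odd map $\varphi:\mathbb S^q\to[-1,1]^n$ whose values have at most $q$ coordinates outside $\{\pm1\}$.

**Proof.** If $n\le q$, take $\varphi=0$. Otherwise let $v_i=(1,i,\dots,i^q)$ for $i\in[n]$. Any $q+1$ of these vectors are linearly independent. By compactness,

$$
c_0=\min_{\xi\in\mathbb S^q}\ \min_{|I|=q+1}\ \max_{i\in I}|\langle v_i,\xi\rangle|>0 .
$$

Let $\varphi_i(\xi)$ be $\langle v_i,\xi\rangle/c_0$ clipped to $[-1,1]$. Every set of $q+1$ coordinates then contains one equal to $\pm1$. $\square$

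**Labeled trees.** Take a complete $D$-ary tree with levels $U_0,\dots,U_L$. The leaves form $U_0$, the root is $\rho$, and $|U_k|=D^{L-k}$. A *labeling* $\sigma$ assigns a number in $[-1,1]$ to each node, with $\sigma(\rho)=\pm1$. A node $u$ is *fractional* if $|\sigma(u)|<1$.

For a node $u$ with parent $p$, put $e(u)=\sigma(u)\sigma(p)$. Define

$$
E_0=(\sigma(u))_{u\in U_0},\qquad E_j=(e(u))_{u\in U_{j-1}}\quad(1\le j\le L).
$$

A *layered prompt* consists of consecutive segments $0,\dots,L+1$ of fixed positive lengths $m_j$. For $j\le L$, the embedded tokens of segment $j$ are a continuous function of $E_j$ alone. The last segment is constant.

**Lemma B.3 (One segment per block).** Fix a layered prompt and a continuous causal Transformer with $L$ blocks and bandwidth at most $d$. There is a labeling $\sigma$ with $\sigma(\rho)=1$ such that the last segment has the same final vectors under $\sigma$ and $-\sigma$. Moreover, the number of fractional nodes in each level $k<L$ is at most

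$$
q_k=4dL\sum_{j=k+2}^{L+1}2^{j-k}m_j .
\tag{6}
$$

**Proof.** *Messages.* Let $Z_j^\ell$ denote the vectors of segment $j$ after $\ell$ blocks. By causality, it depends only on the inputs of segments $0,\dots,j$.

For $j\ge2$, consider the numerators and denominators in (3), for all heads of block $\ell$ and all tokens of segment $j$. Let $\mathrm{Near}_j^\ell$ collect their partial sums over segment $j-1$. Let $\mathrm{Far}_j^\ell$ collect their partial sums over the union of segments $0,\dots,j-2$. Each collection has at most $2dm_j$ real coordinates, and:

- $\mathrm{Near}_j^\ell$ is determined by $Z_j^{\ell-1}$ and $Z_{j-1}^{\ell-1}$;
- $\mathrm{Far}_j^\ell$ is determined by $Z_j^{\ell-1}$ and $E_0,\dots,E_{j-2}$;
- $Z_j^\ell$ is determined by $Z_j^{\ell-1}$, $\mathrm{Near}_j^\ell$, and $\mathrm{Far}_j^\ell$.

Let $T_j$ concatenate both messages over all blocks. It has at most $4dLm_j$ coordinates. It is continuous in the labeling and depends only on levels $0,\dots,\min(j,L)$.

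*Choosing the labels.* For $\xi\in\prod_{k<L}\mathbb S^{q_k}$, let $\sigma_\xi$ label the root by $1$ and level $k$ by $\varphi(\xi_k)$, using Lemma B.2 with $q=q_k$ and $n=|U_k|$. Every such labeling satisfies the bound on fractional nodes.

For $\tau=(\tau_0,\dots,\tau_L)\in\{\pm1\}^{L+1}$, let $\tau\sigma_\xi$ be the labeling with level $k$ multiplied by $\tau_k$. Take the Fourier expansion

$$
T_j(\tau\sigma_\xi)=\sum_{I\subseteq\{0,\dots,\min(j,L)\}}\widehat T_{j,I}(\xi)\prod_{k\in I}\tau_k .
$$

Negating $\xi_k$ has the same effect as negating $\tau_k$. Hence the continuous function $\widehat T_{j,I}$ is odd in $\xi_k$ for $k\in I\setminus\{L\}$ and even in the other factors.

We require $\widehat T_{j,I}(\xi)=0$ for all $2\le j\le L+1$ and all nonempty $I$ with $\min I\le j-2$. Every such set has $\min I<L$. For given $j$ and $k$, at most $2^{j-k}$ sets have minimum $k$. So at most $q_k$ scalar equations have minimum $k$, and Lemma B.1 provides a solution.

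Fix the resulting labeling $\sigma$. Then $T_j(\tau\sigma)$ does not depend on $\tau_0,\dots,\tau_{j-2}$.

*Changing coordinates.* Put $\zeta_0=\tau_0$ and $\zeta_j=\tau_{j-1}\tau_j$ for $1\le j\le L$. This is a bijection of $\{\pm1\}^{L+1}$, and

$$
E_j(\tau\sigma)=\zeta_jE_j(\sigma),\qquad\tau_j=\zeta_0\cdots\zeta_j .
$$

Set $\zeta_{L+1}=1$. Our choice of $\sigma$ says that, for $2\le j\le L+1$,

$$
T_j\text{ depends only on }\zeta_j\text{ and the product }\zeta_0\cdots\zeta_{j-1}.
\tag{7}
$$

*Induction over blocks.* We claim that $Z_j^\ell$ depends only on $\zeta_j$ whenever $0\le\ell<j\le L+1$. This holds for $\ell=0$.

Let $1\le\ell<j$. By induction, $Z_j^{\ell-1}$ depends only on $\zeta_j$, and $Z_{j-1}^{\ell-1}$ only on $\zeta_{j-1}$. Since $j-1\ge1$, negating $\zeta_0$ leaves $\mathrm{Near}_j^\ell$ unchanged. Negating $\zeta_{j-1}$ leaves $\mathrm{Far}_j^\ell$ unchanged. Each negation reverses the product in (7) and preserves $\zeta_j$. Both messages therefore depend only on $\zeta_j$, and so does $Z_j^\ell$.

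In particular, $Z_{L+1}^L$ is the same for every $\tau$. Taking $\tau=(1,\dots,1)$ and $\tau=(-1,\dots,-1)$ completes the proof. $\square$

## Appendix C: Hard Transcripts for Q-Learning

We prove Theorem 5.1 by building two layered prompts on which Q-learning recovers $\sigma(\rho)$. Each gives one of the two terms in $g$.

**Parameters.** Set

$$
D=\left\lceil(40000\,dL^4)^{\omega/(2\omega-1)}\right\rceil,\qquad N=\left\lceil(LD)^{1/\omega}\right\rceil,\qquad\alpha=\alpha_{N+1}.
$$

Then $D\le N\le2L^2D^{1/\omega}$ and $N+1\le3(LD)^{1/\omega}$. It follows that

$$
\frac{dL^2N}{D^2}\le\frac1{20000},\qquad\frac1{3LD}\le\alpha\le\alpha_N\le\frac1{LD}.
\tag{8}
$$

**Assigning visits to children.** The weights $w_{N,1},\dots,w_{N,N}$ sum to one. They are nondecreasing, because

$$
\frac{w_{N,i+1}}{w_{N,i}}=\frac{i^\omega}{(i+1)^\omega-1}\ge1 .
$$

Each is therefore at most $\alpha_N\le1/(LD)$.

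At every internal node, assign the indices $i=1,\dots,N$ in turn to a child with the least total weight so far. Write $u_i$ for the child receiving index $i$, and $\mu(u)$ for the final weight of child $u$. A lightest child always has weight at most $1/D$, so

$$
\sum_{u\text{ child of }p}\mu(u)=1,\qquad\mu(u)\le\frac{1+1/L}{D}.
\tag{9}
$$

**A recursion that recovers the labels.** For $s\in\{\pm1\}$, put $Y(u,s)=s\sigma(u)$ at each leaf. At an internal node $p$, put

$$
Y(p,s)=\sum_{u\text{ child of }p}\mu(u)\max_{a=\pm1}\big[Y(u,sa)+a\,e(u)\big]-1 .
\tag{10}
$$

Let $\delta(u)=\max_s|Y(u,s)-s\sigma(u)|$. Since $|\sigma(p)|\le1$,

$$
\max_{a=\pm1}\big[sa\,\sigma(u)+a\,\sigma(u)\sigma(p)\big]=|\sigma(u)|\,\big(1+s\sigma(p)\big).
$$

Substituting this identity into (10) gives

$$
\delta(p)\le\sum_{u\text{ child of }p}\mu(u)\big[\delta(u)+2\cdot\mathbf 1\{u\text{ is fractional}\}\big].
$$

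By (9), the product of the weights from a node in $U_k$ up to the root is at most $(1+1/L)^L/|U_k|<3/|U_k|$. If level $k$ has at most $q_k$ fractional nodes, then

$$
\delta(\rho)\le6\sum_{k<L}\frac{q_k}{|U_k|}.
\tag{11}
$$

**Elementary episodes.** We concatenate episodes of two kinds.

- $\mathrm{Write}(o,a,r)$ starts at $o$, takes action $a$, receives reward $r$, and terminates. Its target is $r$.
- $\mathrm{Link}(o,a,r,o')$ starts at $o$, takes action $a$, receives reward $r$, and moves to $o'$. It then takes action $0$, receives reward $0$, and terminates. Its first target is $r+\gamma\max_{a'}Q(o',a')$.

Each terminal record names the starting observation of the next episode. The entries $Q(\cdot,0)$ stay zero and all entries are nonnegative, so every maximum may be restricted to $a'=\pm1$. Below, $s$ and $a$ range over $\{\pm1\}$, and all loops run in a fixed order.

**First transcript: one discount per level.** Use an observation $(u,s)$ for every node $u$ and sign $s$. We maintain the following invariant. After segment $k$, each entry $((u,s),a)$ with $u\in U_k$ has had exactly $N$ visits, and

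$$
Q((u,s),a)=B_k+A_kY(u,sa),\qquad A_k=\frac\alpha2\,\gamma^k(1-\alpha)^k .
\tag{12}
$$

Here $B_k$ is a constant independent of $u,s,a$, and $\sigma$.

Segment $0$ performs $\mathrm{Write}\big((u,s),a,\tfrac12+A_0\,sa\,\sigma(u)\big)$ exactly $N$ times for each leaf $u$ and each $s,a$. This establishes (12) with $B_0=1/2$.

Segment $k+1$ has two stages. First, for each $u\in U_k$ and each $s,a$, it performs

$$
\mathrm{Write}\Big((u,s),\,a,\ \tfrac12+\tfrac{1-\alpha}{\alpha}A_k\,a\,e(u)\Big).
$$

The reward lies in $[0,1]$ because $A_k\le\alpha/2$. This is visit $N+1$ to the entry, so its step size is $\alpha$, and the entry becomes

$$
(1-\alpha)B_k+\frac\alpha2+(1-\alpha)A_k\big[Y(u,sa)+a\,e(u)\big].
$$

Second, for each $p\in U_{k+1}$ and each $s,a$, the segment performs $\mathrm{Link}\big((p,s),a,0,(u_i,sa)\big)$ for $i=1,\dots,N$. By (2) and (10),

$$
Q((p,s),a)=\gamma\Big[(1-\alpha)B_k+\frac\alpha2+(1-\alpha)A_k\big(Y(p,sa)+1\big)\Big].
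$$

This is (12) for $k+1$.

The transcript ends at observation $o^*=(\rho,+1)$. By (8), $(1-\alpha)^L\ge1-1/D\ge1/2$. Thus

$$
Q(o^*,a)=B_L+A_LY(\rho,a),\qquad A_L\ge\frac{\gamma^L}{12LD}.
\tag{13}
$$

**Second transcript: two discounts per level.** Add a further observation $[u,s]$ for every non-root node $u$ and sign $s$. The invariant after segment $k<L$ is now, for $u\in U_k$,

$$
Q((u,s),+1)=B'_k+A'_kY(u,s),\qquad Q((u,s),-1)=0,\qquad A'_k=\frac{\gamma^{2k}}2 .
$$

Segment $0$ establishes it with one episode $\mathrm{Write}\big((u,s),+1,\tfrac12+\tfrac12s\sigma(u)\big)$ for each leaf and sign.

Segment $k+1$ first performs, for each $u\in U_k$ and each $s,a$,

$$
\mathrm{Link}\big([u,s],\,a,\ \tfrac12+\gamma A'_k\,a\,e(u),\ (u,sa)\big).
$$

The reward lies in $[0,1]$. This is a first visit and $\alpha_1=1$, so

$$
Q([u,s],a)=\tfrac12+\gamma B'_k+\gamma A'_k\big[Y(u,sa)+a\,e(u)\big].
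$$

For each $p\in U_{k+1}$ and each $s$, the segment then performs $\mathrm{Link}\big((p,s),+1,0,[u_i,s]\big)$ for $i=1,\dots,N$. Equations (2) and (10) give the invariant with $A'_{k+1}=\gamma^2A'_k$.

At the root, use the entry $(o^*,s)$ in place of $((\rho,s),+1)$, and end the transcript at $o^*$. Then

$$
Q(o^*,a)=B'_L+A'_LY(\rho,a),\qquad A'_L=\frac{\gamma^{2L}}2 .
\tag{14}
$$

**Counting fractional nodes.** In both transcripts, all observations, actions, and flags are fixed. The rewards in segment $j$ are affine functions of $E_j$. Include the first three tokens in segment $0$, and split off the last $\mathtt{ACT}$ token as segment $L+1$. The result is a layered prompt with $m_{L+1}=1$.

For $1\le j\le L$, segment $j$ has $4D+8N$ turns per node of $U_j$ in the first transcript, and $8D+4N$ in the second. In both cases $m_j\le48N|U_j|$. Using (6), $D\ge4$, and $N\ge D$, we obtain

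$$
\frac{q_k}{|U_k|}\le4dL\left[48N\sum_{i\ge2}\Big(\frac2D\Big)^i+2\Big(\frac2D\Big)^{L-k}\right]\le4dL\left[\frac{384N}{D^2}+\frac4D\right]\le\frac{1552\,dLN}{D^2}.
$$

Let $\sigma$ be the labeling from Lemma B.3. The labelings $\sigma$ and $-\sigma$ have the same fractional nodes. By (8) and (11), both satisfy $\delta(\rho)\le9312/20000<1/2$. Hence $Y(\rho,+1)-Y(\rho,-1)$ is at least $1$ under $\sigma$ and at most $-1$ under $-\sigma$.

**Completing the proof.** Use the transcript with the larger of $A_L$ and $A'_L$, and let $h^\pm$ be its history under $\pm\sigma$. Either transcript has at most $10ND^L$ turns and $8D^L$ observations. Both $D$ and $N$ are bounded by powers of $2Ld$ whose exponents depend only on $\omega$. We can therefore choose $c(\omega)\ge1$ such that

$$
10ND^L<(2Ld)^{cL},\qquad12LD\le(2Ld)^c .
$$

Item 1 holds by construction, and item 2 follows from Lemma B.3. Item 3 follows from (13), (14), and $Q(o^*,\pm1)\ge0=Q(o^*,0)$.

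It remains to bound the error. On either history, the softmax policy gives total mass at least $2/3$ to the actions $\pm1$. Therefore $G(+1)-G(-1)$ is at least $\frac23\tanh(g/2)$ on $h^+$ and at most $-\frac23\tanh(g/2)$ on $h^-$. The two reference distributions are at total variation distance at least $\frac23\tanh(g/2)$.

The Transformer returns the same distribution on both histories. Its error on one of them is at least $\frac13\tanh(g/2)$, which is at least $g/7$ because $g\le1/2$. $\square$

## Appendix D: From Error Bounds to Depth and Return

**Proof of Corollary 5.2.** For the upper bound in (a), apply Theorem 4.1 with

$$
L=2+\left\lceil\log_{1/\gamma}\frac1{(1-\gamma)\epsilon}\right\rceil .
$$

Now let $L=L^*(\epsilon,d)$, and apply Theorem 5.1 with sufficiently large $H$ and $S$. It gives $\epsilon\ge\gamma^{2L}/14$, which is the lower bound in (a). It also gives

$$
L\ge\log_{1/\gamma}\frac1{7\epsilon}-c\log_{1/\gamma}(2Ld).
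$$

Since $L=O(\log(1/\epsilon))$ by (a), part (b) follows.

The upper bound in (c) follows from (a). For the lower bound, suppose $L\le c'\log H/\log\log H$ for a sufficiently small constant $c'>0$. Then $(2Ld)^{cL}\le H$ for large $H$. Theorem 5.1 gives error at least $\gamma^{2L}/14=H^{-o(1)}$, which exceeds $H^{-\beta}$ for large $H$. $\square$

**Proof of Proposition 5.3.** Let task $M^\pm$ replay $h^\pm$ and pay $1$ exactly when the free action is $\pm1$. By item 3 of Theorem 5.1, greedy Q-learning earns $1$ on both tasks. By item 2, the Transformer's two expected returns sum to at most $1$. $\square$

## Appendix E: Constant Depth for Finite Rewards or Constant Step Sizes

**Proof of Proposition 5.4(a).** Number the finitely many possible fields by $1,\dots,K-1$. Let the embedding at position $i$ contain $i$ and the field's number multiplied by $K^i$. One uniform attention head averages the second coordinate. Together with the position, this average determines the whole prompt through its base-$K$ expansion. There are finitely many prompts, so a ReLU network can interpolate their logits exactly. $\square$

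**Proof of Proposition 5.4(b).** Define $\widetilde Q^{(k)}$ as in Appendix A, but keep only the last $J$ visits in each sum (2). The omitted weights total at most $(1-\alpha)^J$, and all targets lie in $[0,1/(1-\gamma)]$. The argument for (4) now gives

$$
\max_t\|Q_t-\widetilde Q_t^{(k)}\|_\infty\le\frac{\gamma^k}{1-\gamma}+\frac{(1-\alpha)^J}{(1-\gamma)^2}.
$$

Choose $k,J\ge1$, depending only on $\alpha,\gamma,\epsilon$, so that the right side is at most $\epsilon$.

The vector $\widetilde Q_t^{(k)}(o_t,\cdot)$ depends on at most $d=\sum_{i=1}^k(3J)^i$ rewards. Their positions are determined by the observations, actions, and flags. The first block encodes this discrete part of the prompt as in (a), and its feed-forward network looks up the $d$ positions. The second block fetches those rewards with $d$ scalar heads.

The required logits are a continuous function of the position, the code, and the fetched rewards, on a compact set. The finite-weight argument of Appendix A approximates them to within $\epsilon$. The total logit error is then at most $2\epsilon$, so the policy error is at most $\epsilon$. $\square$
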